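\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\varepsilon}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\tbt}{\tilde{\bm{\theta}}}
\newcommand{\bw}{\bm{w}}

\begin{document}

\title{A Short Proof That One Added Neuron\\ Eliminates All Bad Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Sun, Lee and Srikant showed that a binary classifier has no bad local minima once a regularized exponential neuron is attached to its output. We give a half-page proof that uses only one-variable calculus and the Cauchy--Schwarz inequality. The idea is to move the added neuron along a single line, determined by the unfitted sample of largest norm. The method also gives a short proof of their theorem for one added neuron per layer, and extends it to arbitrary activation functions, including ReLU.
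\end{abstract}

\section{Introduction}

The training loss of a nonlinear neural network can have local minima that are not global~\cite{safran,ding}. One response is to modify the network so that these minima disappear; see~\cite{survey} for an overview. Liang, Sun, Lee and Srikant~\cite{liang} found that a very small modification is enough for binary classification: add $a\exp(\bw^\top x+b)$ to the output and $\lambda a^2/2$ to the loss. Since their theorem uses nothing about the architecture, one expects it to have a short proof.

The original proof first shows that $a=0$ at a local minimum. It then perturbs $a$ and $\bw$ on the two scales $e^{-1/\e}$ and $\e$, bounds a second-order Taylor remainder, and derives moment identities of all degrees and in all directions by induction. A theorem on symmetric tensors~\cite{zhang} converts these into identities for all monomials, and multivariate interpolation completes the argument.

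The most concise earlier argument that we know is due to Kawaguchi and Kaelbling~\cite{kk}, who extended the result to several outputs and more general losses. It rests on a general necessary condition for local minima, the perturbable gradient basis condition, which extends~\cite{khk}. To apply the condition, they take a matrix of exponentials with full row rank, use the analyticity of a determinant to retain full rank for small perturbations, and solve a linear system to reproduce the outputs of any competing network. This argument is written for convex losses. The non-convex losses allowed in~\cite{liang} are covered by their Theorem~2, which is proved in their appendix.

Both routes pass through an interpolation statement: linear combinations of certain functions can take prescribed values on the whole dataset. Constructing such combinations is unnecessary. For a contradiction it is enough to isolate one unfitted sample, and we are free to choose which one.

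\subsection{Our Contributions}

\begin{itemize}
\item We prove the main theorem of~\cite{liang}, with its original hypotheses and conclusions, by choosing the unfitted sample $x_j$ of largest norm and moving $(\bw,b)$ in the direction $(x_j,1)$. The proof needs no remainder estimate, tensor, interpolation, rank argument, analyticity or convexity, and it invokes no result from the papers above.
\item We prove the theorem of~\cite{liang} for one added neuron per layer. One application of the mean value theorem replaces several pages of higher-derivative computations. We also remove the hypothesis that the activation function is differentiable, which we have not seen done elsewhere.
\end{itemize}

Several ingredients are known. Our rescaling proof of $a=0$ is the integrated form of a gradient computation in~\cite{liang}, and the same rescaling is discussed in~\cite{sk}. The observation that nearby points with the same loss are again local minima appears in~\cite[proof of Lemma~3]{khk} and underlies~\cite{kk}, which is the closest work to ours. Lemma~\ref{lem} below is a form of the classical linear independence of exponentials, and letting the largest term of a power sum dominate is a standard device. The simplification comes from using that device along one explicit line in place of the interpolation arguments.

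Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main} and~\ref{sec:ext} state the main result and two extensions. Section~\ref{sec:proof} contains the complete proof of the main result, and Section~\ref{sec:concl} concludes. The extensions are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Networks.} A network is any real-valued function $f(x;\bt)$ of an input $x\in\mathbb{R}^d$ and a parameter vector $\bt$. No regularity is assumed. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $p$-norm.

\medskip\noindent
\textbf{Loss and error.} The data are $(x_i,y_i)\in\mathbb{R}^d\times\{-1,1\}$ for $i=1,\dots,n$, with repetitions allowed. For a loss function $\ell:\mathbb{R}\to\mathbb{R}$, the empirical loss and the training error are
\[
L_n(\bt)=\sum_{i=1}^n\ell\bigl(-y_if(x_i;\bt)\bigr),\qquad
R_n(\bt;f)=\frac1n\,\#\{i: y_i\ne\sgn f(x_i;\bt)\}.
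\]
We set $\sgn 0=1$; this convention matters only in Proposition~\ref{prop}. Local minima are not required to be strict.

\section{Main Result}\label{sec:main}

\subsection{Assumptions}

The two assumptions are those of~\cite{liang}.

\begin{assumption}[Loss function]\label{as:loss}
The function $\ell$ is non-decreasing and of class $C^2$. Each zero of $\ell'$ minimizes $\ell$ over $\mathbb{R}$, and all minimizers of $\ell$ are negative.
\end{assumption}

For instance, one may take $\ell(z)=\max\{1+z,0\}^3$. Convexity is not required.

\begin{assumption}[Realizability]\label{as:real}
We have $R_n(\bt;f)=0$ for some $\bt$.
\end{assumption}

We use this only through its consequence that equal inputs carry equal labels.

\subsection{Main Result}

Fix $\lambda>0$. For $\tbt=(\bt,a,\bw,b)$ with $a,b\in\mathbb{R}$ and $\bw\in\mathbb{R}^d$, the augmented network and its loss are
\begin{equation}\label{eq:loss}
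\tilde f(x;\tbt)=f(x;\bt)+a\,e^{\bw^\top x+b},\qquad
\tilde L_n(\tbt)=\sum_{i=1}^n\ell\bigl(-y_i\tilde f(x_i;\tbt)\bigr)+\frac{\lambda a^2}{2}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{liang}}]\label{thm:main}
Under Assumptions~\ref{as:loss} and~\ref{as:real}, every local minimum $\tbt^*=(\bt^*,a^*,\bw^*,b^*)$ of $\tilde L_n$ is a global minimum of $\tilde L_n$, and $\bt^*$ is a global minimizer of both $L_n$ and $R_n(\cdot\,;f)$.
\end{theorem}

\begin{corollary}[{\cite[Corollary 1]{liang}}]\label{cor}
At every such local minimum, $\tilde f(x;\tbt^*)=f(x;\bt^*)$ for all $x\in\mathbb{R}^d$.
\end{corollary}

\noindent\textbf{Remarks:} (i) Our proof uses neither the monotonicity of $\ell$ nor its second derivative. That these can be dropped was already shown in~\cite[Theorem~2]{kk}. (ii) The theorem does not say that a descent method finds a local minimum, because the added parameters may diverge~\cite{kk,sk,infinity}.

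\section{Extensions}\label{sec:ext}

\subsection{Eliminating the Skip Connection}

Let $f$ be a fully connected network with $L\ge1$ hidden layers, activation function $\sigma$, and parameters $\bt=(\bm W_l,\bm b_l)_{l=1}^{L+1}$. Following~\cite{liang}, we place one exponential neuron in each hidden layer.

\medskip\noindent
\textbf{Notations.} Let $\bm h_l$ be the vector of outputs of the ordinary neurons in layer $l$, and let $z_l$ be the output of the exponential neuron. For $l=2,\dots,L$,
\begin{align*}
\bm h_1&=\sigma(\bm W_1^\top x+\bm b_1), &
z_1&=\exp(\bw^\top x+b),\\
\bm h_l&=\sigma(\bm W_l^\top\bm h_{l-1}+\bm b_l+z_{l-1}\bm v_{l-1}), &
z_l&=\exp(\bm u_l^\top\bm h_{l-1}+\beta_l+\alpha_{l-1}z_{l-1}).
\end{align*}
The output is $\tilde f=\bm W_{L+1}^\top\bm h_L+b_{L+1}+\alpha_Lz_L$, and $\tbt$ consists of $\bt$ and all the added parameters. The outgoing weights of $z_l$ are $\bm o_l=(\bm v_l,\alpha_l)$ for $l<L$, and $\bm o_L=\alpha_L$. When they all vanish, $\tilde f=f$. The loss is
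\begin{equation}\label{eq:multi}
\tilde L_n(\tbt)=\sum_{i=1}^n\ell\bigl(-y_i\tilde f(x_i;\tbt)\bigr)+\frac\lambda2\sum_{l=1}^L\|\bm o_l\|_{2L}^{2L}.
\end{equation}

\begin{theorem}\label{thm:multi}
Let $\sigma:\mathbb{R}\to\mathbb{R}$ be any function. Under Assumptions~\ref{as:loss} and~\ref{as:real}, every local minimum $\tbt^*$ of~\eqref{eq:multi} is a global minimum. Its component $\bt^*$ is a global minimizer of both $L_n$ and $R_n(\cdot\,;f)$, and $\tilde f(\cdot\,;\tbt^*)=f(\cdot\,;\bt^*)$.
\end{theorem}

\noindent\textbf{Remark:} For differentiable $\sigma$, this is Theorem~2 and Corollary~2 of~\cite{liang}. The statement above also covers ReLU and leaky ReLU networks.

\subsection{Allowing Random Labels}

For a convex loss, the same argument handles an input that occurs with both labels.

\begin{proposition}[{\cite[Proposition 2]{liang}}]\label{prop}
If $\ell$ is convex and satisfies Assumption~\ref{as:loss}, then the conclusions of Theorem~\ref{thm:main} hold for the loss~\eqref{eq:loss} on every dataset.
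\end{proposition}

\section{Proof of the Main Result}\label{sec:proof}

\subsection{A Lemma on Exponential Sums}

\begin{lemma}\label{lem}
Let $c_1,\dots,c_n$ be real numbers with $c_i=c_j$ whenever $x_i=x_j$. If $\sum_i c_ie^{\bw^\top x_i+b}=0$ for all $(\bw,b)$ near some point $(\bw^*,b^*)$, then every $c_i$ is zero.
\end{lemma}

\begin{proof}
Suppose not. Discard the indices with $c_i=0$, let $x_j$ have the largest norm among the remaining inputs, and put
\[
r_i=\frac{1+x_j^\top x_i}{1+\|x_j\|^2}.
\]
By Cauchy--Schwarz, $|x_j^\top x_i|\le\|x_j\|^2$, so $-1<r_i\le1$. If $r_i=1$, then $\|x_i-x_j\|^2=\|x_i\|^2-\|x_j\|^2\le0$. Hence $r_i=1$ exactly when $x_i=x_j$.

Moving $(\bw^*,b^*)$ by $t\,(x_j,1)/(1+\|x_j\|^2)$ multiplies the $i$-th term of the sum by $e^{tr_i}$. The sum is zero for all small $|t|$, so its $k$-th derivative at $t=0$ vanishes for every $k$:
\[
0=\sum_i c_i\,e^{{\bw^*}^\top x_i+b^*}\,r_i^k
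\ \xrightarrow[k\to\infty]{}\
\#\{i:x_i=x_j\}\cdot c_j\,e^{{\bw^*}^\top x_j+b^*}.
\]
The limit is not zero, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}
\textbf{Step 1: the neuron is inactive.} Replacing $(a^*,b^*)$ by $(e^{-s}a^*,b^*+s)$ leaves $\tilde f$ unchanged and multiplies the regularizer by $e^{-2s}$. If $a^*\ne0$, this lowers the loss for arbitrarily small $s>0$. So $a^*=0$, which proves the corollary.

\textbf{Step 2: an inactive neuron can be moved for free.} The value $\tilde L_n(\bt^*,0,\bw,b)$ does not depend on $(\bw,b)$. Take an open ball around $\tbt^*$ on which $\tbt^*$ minimizes $\tilde L_n$. Every point $(\bt^*,0,\bw,b)$ of this ball also minimizes $\tilde L_n$ on it, so the derivative with respect to $a$ vanishes there:
\begin{equation}\label{eq:flat}
\sum_{i=1}^n c_i\,e^{\bw^\top x_i+b}=0,\qquad\text{where } c_i=-y_i\,\ell'\bigl(-y_if(x_i;\bt^*)\bigr).
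\end{equation}

\textbf{Step 3: every sample is fitted.} By Assumption~\ref{as:real}, equal inputs have equal labels and hence equal $c_i$. Lemma~\ref{lem} gives $c_i=0$ for all $i$. By Assumption~\ref{as:loss}, each number $-y_if(x_i;\bt^*)$ therefore minimizes $\ell$ and is negative. Thus every term of $L_n(\bt^*)$ and of $\tilde L_n(\tbt^*)$, including the regularizer, has its least possible value, and $R_n(\bt^*;f)=0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The main theorem of~\cite{liang} follows from two motions of the added neuron that leave the output unchanged. Trading output weight for bias shows that the neuron is inactive. Moving the inactive neuron in the direction of the unfitted sample of largest norm shows that no such sample exists. The same reasoning covers conflicting labels under a convex loss, and networks with one added neuron per layer and any activation function. We have not revisited the auxiliary results of~\cite{liang} on monomial neurons and high-order stationary points, whose hypotheses involve the degree of a separating polynomial.

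\begin{thebibliography}{9}

\bibitem{safran}
I.~Safran and O.~Shamir.
Spurious local minima are common in two-layer ReLU neural networks.
In \emph{ICML}, 2018.

\bibitem{ding}
T.~Ding, D.~Li, and R.~Sun.
Sub-optimal local minima exist for neural networks with almost all non-linear activations.
arXiv:1911.01413.

\bibitem{survey}
R.~Sun, D.~Li, S.~Liang, T.~Ding, and R.~Srikant.
The global landscape of neural networks: An overview.
arXiv:2007.01429.

\bibitem{liang}
S.~Liang, R.~Sun, J.~D. Lee, and R.~Srikant.
Adding one neuron can eliminate all bad local minima.
In \emph{NeurIPS}, 2018. Statement numbers refer to arXiv:1805.08671.

\bibitem{zhang}
X.~Zhang, C.~Ling, and L.~Qi.
The best rank-1 approximation of a symmetric tensor and related spherical optimization problems.
\emph{SIAM Journal on Matrix Analysis and Applications}, 2012.

\bibitem{kk}
K.~Kawaguchi and L.~P. Kaelbling.
Elimination of all bad local minima in deep learning.
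In \emph{AISTATS}, 2020. arXiv:1901.00279.

\bibitem{khk}
K.~Kawaguchi, J.~Huang, and L.~P. Kaelbling.
Every local minimum value is the global minimum value of induced model in nonconvex machine learning.
\emph{Neural Computation}, 2019. arXiv:1904.03673.

\bibitem{sk}
J.~Sohl-Dickstein and K.~Kawaguchi.
Eliminating all bad local minima from loss landscapes without even adding an extra unit.
arXiv:1901.03909.

\bibitem{infinity}
S.~Liang, R.~Sun, and R.~Srikant.
Revisiting landscape analysis in deep neural networks: Eliminating decreasing paths to infinity.
arXiv:1912.13472.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:multi}}

As in~\cite{liang}, we switch on the chain of exponential neurons with small weights. Instead of expanding the chain to high order, we compare its outputs at two values of the first bias.

\begin{proof}
\textbf{Step 1: all added neurons are inactive.} Add $s>0$ to the bias of $z_l$ and multiply $\bm o_l$ by $e^{-s}$. The next layer receives the same input, so $\tilde f$ is unchanged, while the $l$-th term of the regularizer is multiplied by $e^{-2Ls}$. Local minimality forces $\bm o_l^*=0$ for every $l$. Hence $\tilde f(\cdot\,;\tbt^*)=f(\cdot\,;\bt^*)$. Define $c_i$ as in~\eqref{eq:flat}.

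\textbf{Step 2: switching on the chain.} Starting from $\tbt^*$, replace $(\bw^*,b^*)$ by $(\bw,b)$ and set
\[
\alpha_1=\dots=\alpha_{L-1}=\e,\qquad \alpha_L=\pm\e^L.
\]
There is an open ball $B$ around $(\bw^*,b^*)$ such that, for $(\bw,b)\in B$ and all small $\e>0$, neither sign lowers the loss. All asymptotics below are for $\e\to0$.

The vectors $\bm v_l$ are still zero, so the ordinary neurons keep their values. For $l\ge2$ we can therefore write $z_l=\gamma_l(x)e^{\e z_{l-1}}$, where $\gamma_l(x)=\exp({\bm u_l^*}^\top\bm h_{l-1}(x)+\beta_l^*)$ does not depend on the perturbation. Fix $x$ and regard $z_2,\dots,z_L$ as functions of $z_1$. Successively for $l=2,\dots,L$, we get $z_l\to\gamma_l(x)$ uniformly for $z_1$ in any bounded interval. By the chain rule, with the same uniformity,
\begin{equation}\label{eq:chain}
\frac{dz_L}{dz_1}=\e^{L-1}z_2\cdots z_L=\e^{L-1}\bigl(\eta(x)+o(1)\bigr),
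\qquad \eta=\gamma_2\cdots\gamma_L>0.
\end{equation}
For $L=1$ the products are empty and equal to $1$.

Let $S_\e(\bw,b)=\sum_i c_iz_L(x_i)$, which does not depend on $\alpha_L$. The values $z_L(x_i)$ stay bounded, $\ell$ is $C^2$, and the regularizer is $O(\e^{2L})$. So the loss changes by $\pm\e^LS_\e(\bw,b)+O(\e^{2L})$. As this is nonnegative for both signs,
\begin{equation}\label{eq:small}
S_\e(\bw,b)=O(\e^L)\qquad\text{for every }(\bw,b)\in B.
\end{equation}

\textbf{Step 3: every sample is fitted.} Fix $(\bw,b)\in B$ and $s>0$ with $(\bw,b+s)\in B$. Passing from $b$ to $b+s$ increases $z_1(x_i)$ by $(e^s-1)e^{\bw^\top x_i+b}$. The mean value theorem and~\eqref{eq:chain} give
\[
\frac{S_\e(\bw,b+s)-S_\e(\bw,b)}{\e^{L-1}}
=(e^s-1)\sum_{i=1}^n c_i\bigl(\eta(x_i)+o(1)\bigr)e^{\bw^\top x_i+b}.
\]
The left side tends to zero by~\eqref{eq:small}. Hence $\sum_i c_i\eta(x_i)e^{\bw^\top x_i+b}=0$ throughout $B$. By Assumption~\ref{as:real}, equal inputs have equal coefficients $c_i\eta(x_i)$, so Lemma~\ref{lem} and $\eta>0$ give $c_i=0$ for all $i$.

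By Assumption~\ref{as:loss}, each sample then has the least possible loss and is classified correctly. The regularizer is zero by Step~1. Thus $\tbt^*$ minimizes~\eqref{eq:multi}, and $\bt^*$ minimizes $L_n$ and $R_n(\cdot\,;f)$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

\begin{proof}
Steps~1 and~2 of the proof of Theorem~\ref{thm:main} do not use Assumption~\ref{as:real}. So $a^*=0$, and~\eqref{eq:flat} holds near $(\bw^*,b^*)$.

Suppose an input $x$ occurs $p$ times with label $1$ and $q$ times with label $-1$. An output $u$ at $x$ contributes $\phi_x(u)=p\,\ell(-u)+q\,\ell(u)$ to the loss, and $\phi_x$ is convex. At $u_x=f(x;\bt^*)$ we have $\phi_x'(u_x)=\sum_{i:x_i=x}c_i$. Group the terms of~\eqref{eq:flat} by input and apply Lemma~\ref{lem} to the list of distinct inputs. This gives $\phi_x'(u_x)=0$, so $u_x$ minimizes $\phi_x$ for every $x$ in the dataset. Therefore $\bt^*$ minimizes $L_n$ and, since $a^*=0$, the point $\tbt^*$ minimizes $\tilde L_n$.

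It remains to treat the training error. The equation $\phi_x'(u_x)=0$ reads $p\,\ell'(-u_x)=q\,\ell'(u_x)$. The function $\ell'$ is non-decreasing by convexity, and positive on $[0,\infty)$ by Assumption~\ref{as:loss}. If $p>q$ and $u_x\le0$, then
\[
p\,\ell'(-u_x)>q\,\ell'(-u_x)\ge q\,\ell'(u_x),
\]
a contradiction. So $p>q$ implies $u_x>0$, and symmetrically $p<q$ implies $u_x<0$. If $p=q$, both predictions make the same number of errors. The network thus predicts a majority label at every input, which minimizes $R_n(\cdot\,;f)$.
\end{proof}

\end{document}
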